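# A Correction and a Short Analysis for Parallel Fractional Global Routing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Müller (ICCAD 2006) stated that his parallel algorithm for fractional global routing with spacing-dependent costs is $(1+\epsilon_0)$-optimal after $O(\epsilon_0^{-2}\log m)$ phases, where $m$ is the number of capacity and cost constraints. We show that this is false: $\Omega(m)$ phases can be necessary. We then prove the stated guarantee, for all instances and with the same Steiner tree oracle, for a corrected algorithm. It updates prices after each batch of nets, shortens steps that are too large, and finds one parameter in $O(\log^2 m)$ preliminary phases. The proof is one potential estimate, with no dual LP and no separate argument for parallel execution. The same estimate covers the unchanged algorithm and a randomized variant without communication, each with an extra factor that depends on the instance.

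**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; B.7.2 [Integrated Circuits]: Design Aids

**General Terms:** Algorithms, Theory

**Keywords:** Global routing, resource sharing, multiplicative weights, parallel algorithms

## 1. INTRODUCTION

A global router must choose Steiner trees for millions of nets that compete for the same routing space. If yield or coupling is to be optimized, it must also decide how much room to leave beside each wire. The usual way to a performance guarantee is to solve a fractional relaxation approximately and to round the result. Most of the time is then spent on computing trees, so one would like to compute many of them at once.

Plotkin, Shmoys and Tardos [11] and Young [13] solved fractional packing problems with prices that grow exponentially in the load. Their bounds depend on the *width*, the largest load that one step can produce. Garg and Könemann [4] removed this dependence by shortening steps. Albrecht [1] adapted their method to global routing, and Vygen [12] added spacing-dependent costs.

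Müller [8] parallelized Vygen's algorithm by routing all nets at the same prices and updating the prices only at the end of such a *phase*. His main result [8, Theorem 2] asserts that, for suitable parameters, $O(\epsilon_0^{-2}\log m)$ phases give a $(1+\epsilon_0)$-optimal solution. Its proof describes how to modify the analysis in [12]. Later, Müller, Radke and Vygen [9] treated general resource sharing. Their parallel version uses oracles that tolerate changing prices, together with a test that may reject their answers. Blankenburg [2] improved their sequential bound, and Kolmogorov [7] recently analyzed block methods for mixed packing and covering constraints.

**Theorem 2 of [8] is false as stated**, so we cannot prove it in that form. Theorem 6 gives a counterexample in which the optimum is 1 and every net is arbitrarily small compared with the capacities. We prove the following instead.

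- With two changes to the algorithm, the asserted guarantee and number of phases hold for every instance and any number of processors, after $O(\log^2 m)$ preliminary phases (Theorem 4). Prices are updated after each batch of nets, and a step that would add too much load is shortened and followed by another.
- For the unchanged algorithm, the assertion holds if the number of phases is multiplied by the ratio of width to optimum (Corollary 5). In the worst case a factor of this order is necessary.
- Threads that receive random nets need not communicate. With high probability they achieve the asserted bound, provided that the optimum is known up to a constant factor and single nets are small relative to one thread's share of the capacities (Theorem 7).

The potential estimate behind these results is that of [4, 9]. With batches of one net, our algorithm is essentially the sequential algorithm of [9]. Comparing directly with an optimal primal solution follows [13], and routing several commodities in one step appears in [6]. The simplification lies in the treatment of parallelism. A batch is analyzed exactly like a single net, so we need no stronger oracle, no acceptance test and no reasoning about interleaved threads. No proof below relies on an outside result.

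Section 2 fixes the model. Section 3 contains the corrected algorithm, its analysis and the counterexample. Section 4 treats threads that do not communicate.

## 2. THE GLOBAL ROUTING PROBLEM

We use the model of [8]. An instance has a graph $G$ with capacities $u(e)>0$ and a set $\mathcal N$ of nets. Each net $N$ has a nonempty set $\mathcal Y_N$ of admissible subgraphs of $G$, which we call trees. As in [8], we assume an oracle that, for nonnegative edge costs and a given $\epsilon_2>0$, returns a tree whose cost is within a factor $1+\epsilon_2$ of the minimum.

On edge $e$, net $N$ has width $w_{e,N}\ge0$ and cost $c^{\max}_{e,N}$. It may take up to $s_{e,N}\ge 0$ units of extra space, which lowers the cost linearly to $c^{\min}_{e,N}\ge0$. We write $\Delta_{e,N}:=c^{\max}_{e,N}-c^{\min}_{e,N}\ge 0$. We are also given a number $\mathcal L_N$ with $\mathcal L_N\le\sum_{e\in E(Y)}c^{\min}_{e,N}$ for all $Y\in\mathcal Y_N$.

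Cost bounds are specified by a family $\mathcal M$ of subsets of $\mathcal N$ with $\mathcal N\in\mathcal M$, numbers $U(M)>0$, and weights $\sigma(M,N)\ge0$ that vanish for $N\notin M$. The elements of $R:=E(G)\,\dot\cup\,\mathcal M$ are called *resources*, and $m:=|R|\ge2$.

## 3. FRACTIONAL GLOBAL ROUTING

### 3.1 LP Formulation

With the abbreviation $f_{e,N}:=\sum_{Y\in\mathcal Y_N:\,e\in E(Y)}x_{N,Y}$, the linear program (4) of [8] reads

$$
\begin{aligned}
&\min\lambda\quad\text{subject to}\\
&\sum_{Y\in\mathcal Y_N}x_{N,Y}=1 &&(N\in\mathcal N)\\
&\sum_{N\in\mathcal N}\big(f_{e,N}w_{e,N}+y_{e,N}s_{e,N}\big)\le\lambda u(e)&&(e\in E(G))\\
&\sum_{N\in M}\sigma(M,N)\sum_{e\in E(G)}\big(f_{e,N}c^{\max}_{e,N}-y_{e,N}\Delta_{e,N}\big)\le\lambda U(M)&&(M\in\mathcal M)\\
&x\ge0,\qquad 0\le y\le f.
\end{aligned}\tag{1}
$$

Let $\lambda^*$ be its optimum value.

A *route* for $N$ is a pair $(Y,\delta)$ with $Y\in\mathcal Y_N$ and $\delta\in\{0,1\}^{E(Y)}$. Here $\delta_e=1$ means that all the extra space is taken on $e$. The *load vector* $b\in\mathbb R_{\ge0}^R$ of the route is zero on edges outside $Y$, and otherwise

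$$
b_e:=\frac{w_{e,N}+\delta_es_{e,N}}{u(e)},\qquad
b_M:=\frac{\sigma(M,N)}{U(M)}\sum_{e\in E(Y)}\big(c^{\max}_{e,N}-\delta_e\Delta_{e,N}\big).
$$

Let $B_N$ be the finite set of these vectors.

**LEMMA 1.** *A probability distribution on the routes of each net $N$, with mean load vector $\bar b_N$, gives a feasible solution of (1) with $\lambda=\|\sum_N\bar b_N\|_\infty$. Conversely, there are vectors $b_N^*\in\operatorname{conv}B_N$ with*

$$\sum_{N\in\mathcal N}b_N^*\le\lambda^*\mathbf 1.\tag{2}$$

PROOF. Let $x_{N,Y}$ be the probability that $N$ uses $Y$, and let $y_{e,N}$ be the probability that it uses $e$ with $\delta_e=1$. The constraints without $\lambda$ then hold. The others, divided by $u(e)$ or $U(M)$, say that $\sum_N\bar b_N\le\lambda\mathbf 1$.

Every feasible $(x,y)$ arises in this way: draw $Y$ with probability $x_{N,Y}$, and for $e\in E(Y)$ set $\delta_e=1$ with probability $y_{e,N}/f_{e,N}$. Doing so for an optimal solution gives (2). □

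For *prices* $q\in\mathbb R_{>0}^R$, put $\omega_e:=q_e/u(e)$ and $\gamma_N:=\sum_M\sigma(M,N)q_M/U(M)$. The price of a route is

$$
q\cdot b=\sum_{e\in E(Y)}\Big((w_{e,N}+\delta_es_{e,N})\,\omega_e+(c^{\max}_{e,N}-\delta_e\Delta_{e,N})\,\gamma_N\Big).\tag{3}
$$

Let $\psi_{e,N}$ be the minimum of the summand for $e$ over $\delta_e\in\{0,1\}$. Then $\psi_N(Y):=\sum_{e\in E(Y)}\psi_{e,N}$ is the least price of a route with tree $Y$.

### 3.2 Parallel Routing in Batches

The procedure *Route* below is taken from [8], including its rule for reusing a stored tree. Only the outer loop is different.

> **Batch Routing Algorithm**
>
> **Input:** An instance, a partition of $\mathcal N$ into $k$ *batches*, $t\in\mathbb N$, and $\epsilon,\epsilon_1,\epsilon_2,L>0$.
>
> **Output:** A distribution on the routes of each net.
>
> ① Set $a:=0\in\mathbb R^R$. All routes have weight 0, and no trees are stored.
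>
> ② **For** $p:=1$ to $t$, and for each batch $K$ in turn, set $\xi:=1$ and repeat the following **while** $\xi>0$:
>
> - Set $q_r:=\exp(\epsilon a_r)$ for $r\in R$.
> - Call *Route*$(N,q)$ for all $N\in K$ **in parallel**. Let $b$ be the sum of the load vectors of the returned routes.
> - Set $h:=\min\{\xi,\,L/\|b\|_\infty\}$, where $L/0=\infty$.
> - Add $h$ to the weight of each returned route. Set $a:=a+hb$ and $\xi:=\xi-h$.
>
> ③ Divide all weights by $t$.

> **Procedure Route**$(N,q)$
>
> 1. If a tree $Y_N$ is stored, add to $z_N$ the product of $(1+\epsilon_2)\mathcal L_N$ and the increase of $\gamma_N$ since the previous call for $N$.
> 2. If no tree is stored, or if $\psi_N(Y_N)>(1+\epsilon_1)z_N$, call the oracle with edge costs $\psi_{e,N}$. Store its answer as $Y_N$ and set $z_N:=\psi_N(Y_N)$.
> 3. Return $Y_N$ with a cheapest $\delta$, taking $\delta_e=1$ in case of a tie.

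A *phase* is the work done for one value of $p$, and a *round* is one pass through the while loop. The loop terminates because only finitely many vectors $b$ can occur. Each net receives total weight 1 in each phase. By Lemma 1, the output is therefore a feasible solution of (1) with value $\lambda=\|a\|_\infty/t$.

**LEMMA 2.** *If no price decreases between calls, then Route$(N,q)$ returns a route whose load vector $b_N$ satisfies*

$$q\cdot b_N\le(1+\epsilon_1)(1+\epsilon_2)\,q\cdot b_N^*.$$

PROOF. We claim that after each call, $z_N\le(1+\epsilon_2)\,q\cdot b'$ for all $b'\in B_N$. The oracle ensures this whenever $z_N$ is set in step 2. Step 1 preserves it, because by (3) the price of each route grows by at least $\mathcal L_N$ times the increase of $\gamma_N$. The claim extends to the convex combination $b_N^*$. Finally, step 2 ensures $q\cdot b_N=\psi_N(Y_N)\le(1+\epsilon_1)z_N$. □

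If $\lambda^*=0$, all $b_N^*$ vanish. Then every returned route has zero load, and the output is optimal for any parameters. From now on let $\lambda^*>0$.

**LEMMA 3.** *Let $0<\eta\le\frac18$, $L\ge\lambda^*$, $\epsilon_1=\epsilon_2=\eta$ and $\epsilon=\eta/L$. Then the output satisfies*

$$\lambda\le(1+7\eta)\lambda^*+\frac{L\ln m}{\eta t},\tag{4}$$

*and the number of rounds is at most $(k+m\lambda/L)\,t$.*

PROOF. Let $\Phi:=\sum_r\exp(\epsilon a_r)$ and $\kappa:=(1+\eta)^3\le1+4\eta$. In each round $\epsilon hb_r\le\eta$ for all $r$, and $\exp(x)-1\le(1+\eta)x$ for $0\le x\le\eta$. By Lemma 2, a round for batch $K$ thus increases $\Phi$ by at most

$$(1+\eta)\,\epsilon h\,q\cdot b\ \le\ \kappa\epsilon h\sum_{N\in K}q\cdot b_N^*.\tag{5}$$

Consider a phase that takes the potential from $\Phi$ to $\Phi'$, and let $q'_r:=\exp(\epsilon a_r)$ at its end. All its rounds have $q\le q'$, and the values of $h$ for each batch add up to 1. Summing (5) and using (2), we obtain

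$$\Phi'-\Phi\le\kappa\epsilon\,q'\cdot\sum_{N\in\mathcal N}b_N^*\le\theta\,\Phi',\qquad\text{where }\theta:=\kappa\epsilon\lambda^*\le\tfrac32\eta.$$

So a phase multiplies $\Phi$ by at most

$$\frac1{1-\theta}\le\exp\Big(\frac{\theta}{1-\theta}\Big)\le\exp\big((1+7\eta)\epsilon\lambda^*\big).\tag{6}$$

The last step uses $1+4\eta\le(1+7\eta)(1-\frac32\eta)$. Initially $\Phi=m$, and at the end $\Phi\ge\exp(\epsilon t\lambda)$. Taking logarithms gives (4).

Exactly $kt$ rounds have $h=\xi$. Each other round adds $L$ to some coordinate of $a$. The final coordinates sum to at most $mt\lambda$, so there are at most $mt\lambda/L$ such rounds. □

Choosing the parameters now gives the corrected form of [8, Theorem 2].

**THEOREM 4.** *Let $0<\epsilon_0\le1$ and $t:=\lceil256\,\epsilon_0^{-2}\ln m\rceil$. For every instance and every partition into $k$ batches, one can find $\epsilon,\epsilon_1,\epsilon_2$ and $L$ for which the Batch Routing Algorithm returns a $(1+\epsilon_0)$-optimal solution of (1) in $t$ phases and at most $(k+2m)t$ rounds. Finding $L$ takes $O(\log^2m)$ preliminary phases with $O((k+m)\log^2m)$ rounds in total.*

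PROOF. Use the parameters of Lemma 3 with $\eta:=\epsilon_0/8$. For every $L\ge\lambda^*$ we get

$$\lambda\le(1+7\eta)\lambda^*+\eta L/4\le 2L.\tag{7}$$

This bounds the number of rounds. It also gives $\lambda\le(1+\epsilon_0)\lambda^*$ once we have $\lambda^*\le L\le4\lambda^*$.

To find such an $L$, route each net once with $q=\mathbf 1$ and $\epsilon_1=\epsilon_2=\frac18$. Let $b$ be the total load, and start with $L:=\|b\|_\infty$. Lemmas 1 and 2 give $\lambda^*\le L\le\mathbf 1\cdot b\le2m\lambda^*$.

Now run the algorithm with the parameters for $\epsilon_0=1$. As long as it returns $\lambda\le L/2$, halve $L$ and run it afresh. This preserves $L\ge\lambda^*$, so there are at most $\log_2(2m)$ halvings. In the last run, (7) yields $\frac12L<\frac{15}8\lambda^*+\frac1{32}L$, that is, $L<4\lambda^*$. □

Given the oracle, this is a fully polynomial approximation scheme. On $\Pi$ processors, take $\lceil|\mathcal N|/\Pi\rceil$ batches of at most $\Pi$ nets. In the final run each processor then makes

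$$O\big((|\mathcal N|/\Pi+m)\,\epsilon_0^{-2}\log m\big)$$

oracle calls. Shared data change only between rounds.

### 3.3 One Price Update per Phase

Define the *width* of an instance by

$$W:=\max\Big\{\Big\|\sum_{N\in\mathcal N}b_N\Big\|_\infty:\ b_N\in B_N\text{ for all }N\Big\}\ \ge\lambda^*.$$

Take $\mathcal N$ as the only batch and let $L\ge W$. Then $h=1$ throughout, and each phase is a single round. This is exactly the algorithm of [8], whose variables are $\alpha_e=u(e)a_e$, $\beta_M=U(M)a_M$ and $\mu_M=q_M/U(M)$. That algorithm performs step 1 of *Route* at the end of the preceding phase, with the same result. Hence (4), with $\eta=\epsilon_0/8$, gives:

**COROLLARY 5.** *Let $0<\epsilon_0\le1$ and $L\ge W$. With $\epsilon_1=\epsilon_2=\epsilon_0/8$ and $\epsilon=\epsilon_0/(8L)$, the unchanged algorithm of [8] is $(1+\epsilon_0)$-optimal for every*

$$t\ge64\,\frac{L}{\lambda^*}\,\frac{\ln m}{\epsilon_0^2}.\qquad\square$$

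So the assertion of [8] is correct when $W=O(\lambda^*)$. In general, the factor $W/\lambda^*$ cannot be dropped.

**THEOREM 6.** *For all integers $d,C\ge1$ there is an instance with $m=2d+3$, $\lambda^*=1$ and $W=d+2$, in which no route puts load more than $1/C$ on any resource, and on which the following holds. For all $t$, all $\epsilon,\epsilon_1>0$ and all $0<\epsilon_2<1$, every execution of the algorithm of [8] returns*

$$\lambda\ge\frac{W}{2t}=\frac{m+1}{4t}.$$

*In particular, a 2-optimal solution requires $t\ge(m+1)/8$.*

PROOF. Join two vertices $v,v'$ by internally disjoint paths $P_0,\dots,P_d$ of two edges each. The edges of $P_0$ have capacity $2C$, and all others have capacity $C$. There are $(d+2)C$ nets, each having these paths as its admissible trees. Set

$$w_{e,N}=1,\qquad s_{e,N}=0,\qquad c^{\min}_{e,N}=c^{\max}_{e,N}=1/u(e).$$

Let $\mathcal M=\{\mathcal N\}$, $\sigma\equiv1$ and $U(\mathcal N)=|E(G)|=2d+2$.

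A route puts load at most $1/C$ on each resource, with equality on the edges of a path other than $P_0$. Hence $W=d+2$. Filling every path to capacity gives load 1 on all resources. The edges at $v$ have total capacity $|\mathcal N|$, so this is optimal and $\lambda^*=1$.

In the first phase no trees are stored, and $\psi_{e,N}=(1+\gamma_N)/u(e)$. Thus $P_0$ costs half as much as any other path. Since $\epsilon_2<1$, every net takes $P_0$. The edges of $P_0$ receive load $(d+2)/2$ in this phase, so their load in the output is at least $(d+2)/(2t)$. □

The restriction $\epsilon_2<1$ is part of the algorithm in [8]. For larger $\epsilon_2$, the same execution occurs with an exact oracle.

The argument in [8] fails where it estimates the growth of the prices for all nets at once as it would for one net. A linear estimate such as (5) requires $\epsilon$ times the load added between two updates to be small. For a whole phase, that load can be of order $W$.

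The example also explains our two changes. A solution that uses only $j$ of the paths has capacity at most $(j+1)C$ available at $v$, so its value is at least $\frac{d+2}{j+1}\lambda^*$. If identical nets receive identical answers at common prices, $\Omega(m)$ price updates are therefore needed for a constant approximation ratio. Grigoriadis and Khachiyan [5] proved a general lower bound of this kind. The same inequality holds for the instance with all nets but one deleted. Hence no algorithm that gives each net just one tree per phase can meet the asserted bound on all instances.

## 4. RANDOMIZED PARTITIONING

A main aim of [8] was to keep communication between threads low. If single nets are small, it can be avoided until the very end. Splitting the clients at random and the capacities evenly is the approach of Narayanan et al. [10], and exponential prices on randomly sampled requests were analyzed by Devanur et al. [3]. Here we draw a new partition in every phase, which lets us reuse (5).

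Let $\rho:=\max\{\|b\|_\infty: b\in B_N,\ N\in\mathcal N\}$. Fix an order of the nets and a deterministic oracle. Each of $\Pi$ threads $\pi$ keeps its own vector $a^\pi$, initially zero, its own prices $\exp(\epsilon a_r^\pi)$, and its own copies of $Y_N$ and $z_N$.

For each of the $t$ phases, assign every net independently to a uniformly random thread. This can be done in advance. In each phase, a thread calls *Route* for its nets in order. After each call it adds $\Pi$ times the load vector of the returned route to $a^\pi$. The output gives weight $1/t$ to each of the $t$ routes found for a net.

**THEOREM 7.** *Let $0<\epsilon_0\le1$ and $L\ge\max\{\lambda^*,\Pi\rho\}$. Set $\epsilon_1=\epsilon_2=\epsilon_0/8$ and $\epsilon=\epsilon_0/(8L)$. If $t\ge128\,(L/\lambda^*)\,\epsilon_0^{-2}\ln m$, the output is $(1+\epsilon_0)$-optimal with probability at least $1-1/m$.*

PROOF. Let $\eta:=\epsilon_0/8$, and let $\kappa,\theta$ be as in Lemma 3. Fix a thread and a phase. Let $\Phi$ and $\Phi'$ be the sums of the thread's prices before and after the phase. Let $q^N$ be its prices once it has handled those of its nets that precede $N$, and let $X_N\in\{0,1\}$ indicate whether it receives $N$. Since $\Pi\rho\le L$, estimate (5) applies with $h=\Pi$:

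$$\Phi'-\Phi\le\kappa\epsilon\sum_{N}\Pi X_N\;q^N\cdot b_N^*.$$

The variable $\Pi X_N$ has mean 1 and is independent of $q^N$. Moreover, $q^N$ is at most the price vector at the end of the phase. By (2), it follows that $\mathbb E\Phi'-\mathbb E\Phi\le\theta\,\mathbb E\Phi'$. By (6), the final potential $\Phi^\pi$ of each thread satisfies

$$\mathbb E\Phi^\pi\le m\exp\big((1+7\eta)\epsilon t\lambda^*\big).$$

The output has $t\lambda=\|\frac1\Pi\sum_\pi a^\pi\|_\infty$, so convexity gives $\exp(\epsilon t\lambda)\le\frac1\Pi\sum_\pi\Phi^\pi$. By Markov's inequality, with probability at least $1-1/m$,

$$\lambda\le(1+7\eta)\lambda^*+\frac{2\ln m}{\epsilon t}\le(1+\epsilon_0)\lambda^*.\qquad\square$$

For example, suppose that $\frac12\le\lambda^*\le1$ and that no route uses more than a fraction $1/\Pi$ of any resource. Then $L=1$ is admissible, and $O(\epsilon_0^{-2}\log m)$ phases suffice. In expectation, each thread handles $|\mathcal N|/\Pi$ nets per phase.

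## 5. CONCLUSION

Postponing all price updates to the end of a phase can make the required number of phases linear in $m$. Updating after each batch and limiting the load added in one step restores the guarantee stated in [8] on all instances, and the parallel analysis is then no longer than the sequential one.

The counterexample concerns the worst case and does not affect the experimental findings of [8]. We have not tested either of the modified algorithms on chip data.
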